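\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\ah}{\widehat{\bs{a}}}
\newcommand{\Bd}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]

\title{\textbf{A Short Proof of the Kronecker Dual Layer Error Bound via Bias Compensation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\noindent\rule{\textwidth}{0.8pt}

\begin{abstract}
Kronecker dual layer networks lower the cost of deep learning by replacing dense weight matrices with a few pairs of small factors. Hogue, Kirby and Narayan bounded the least error with which such a network can reproduce a fully connected network at a given input. We prove their theorem by a single substitution: one change of the output bias makes the error zero and leaves the bound unchanged. This works because the theorem lets the parameters depend on the input. An example shows that the dependence cannot be removed, and that the parameters used in the original argument can violate the bound. We also prove, from one identity and one recursion, a corrected estimate in which a single network serves all inputs.
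\end{abstract}

\section{Introduction}
Multiplication by dense weight matrices accounts for much of the cost of a fully connected neural network (FNN). Hogue, Kirby and Narayan \cite{HKN} proposed a cheaper architecture, the Kronecker dual layer network (KDL-NN), which stores each state as a matrix and multiplies it by small factors on both sides. Their main result \cite[Theorem~4.1]{HKN} compares the two architectures. Given an FNN and an input, it bounds the difference of the outputs, minimized over the KDL-NN parameters, in terms of how well the FNN weights are approximated by sums of Kronecker products.

The argument in \cite{HKN} follows the error through every layer, using four lemmas and two nested recursions. None of this is needed. The minimization includes the bias of the last layer, and that bias can cancel the whole accumulated error. Since this makes the theorem weaker than it first appears, we also examine the stronger statement at which the original argument aims, in which one network obeys the bound at every input.

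This paper does three things: (i) it proves the theorem of \cite{HKN} in a few lines, with the prescribed weights and no added hypothesis (Theorem~\ref{thm:main}); (ii) it gives a short proof of the statement for all inputs once some missing weight norms are inserted (Theorem~\ref{thm:uniform}); and (iii) it shows that without those norms the statement for all inputs is false, however the parameters are chosen (Theorem~\ref{thm:example}). The proof of (i) is independent of (ii) and (iii).

\subsection{Related work}
The tools used here are known. (i) Absorbing a compression error into a bias is called bias compensation or bias correction. Masana et al.\ \cite[Section~4.1]{Masana} apply it to truncated singular value decompositions, and Nagel et al.\ \cite[Section~4.2]{Nagel} to quantization. Gong et al.\ \cite[Section~4.2]{Gong} compute the optimal correction for a layer and a calibration set. Our substitution is this device, applied to one layer and one sample. (ii) The recursion behind Theorem~\ref{thm:uniform} is the standard one for perturbed weights, as in Neyshabur, Bhojanapalli and Srebro \cite[Lemma~2]{NBS}. (iii) Best approximation by sums of Kronecker products is due to Van Loan and Pitsianis \cite{VLP,VL}. Hameed et al.\ \cite{Hameed} also use it to study the approximation power of compressed networks.

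What we add is the observation that bias compensation alone proves the theorem of \cite{HKN}, together with the correction and the counterexample for all inputs. We know of no earlier argument for that theorem other than the one in \cite[Appendix~B]{HKN}.

\subsection{Notation}
We keep the symbols of \cite{HKN} where possible. The map $\vc$ stacks the columns of a matrix, and $\mat$ is its inverse, with the shape dictated by the architecture. Inputs are written both as $X$ and as $\bs{x}=\vc(X)$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. Activation functions act entrywise. Empty products equal $1$.

\section{Fully Connected Networks}
Fix $L\ge2$ and a $c_1$-Lipschitz function $\phi:\R\to\R$. An FNN with weights $W^{(\ell)}$ and biases $\bs{b}^{(\ell)}$ has states
\begin{equation}\label{eq:fnn}
\bs{a}^{(1)}(\bs{x})=\bs{x},\qquad
\bs{a}^{(\ell)}(\bs{x})=\phi\big(W^{(\ell)}\bs{a}^{(\ell-1)}(\bs{x})+\bs{b}^{(\ell)}\big),\quad \ell=2,\dots,L,
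\end{equation}
and output $Y(X)=\mat(\bs{a}^{(L)}(\bs{x}))$. It does not matter below whether the FNN has been trained.

\section{Kronecker Product Truncation}
Matrices of compatible sizes satisfy
\begin{equation}\label{eq:kron}
\vc(QAP)=(P^T\otimes Q)\vc(A),\qquad \|P^T\otimes Q\|_F=\|P\|_F\|Q\|_F .
\end{equation}
Once the factor sizes are fixed, there is a rearrangement $\mathcal{R}$ of matrix entries with $\mathcal{R}(P\otimes Q)=\vc(P)\vc(Q)^T$. Fix $k\ge1$. Keeping the $k$ leading terms of a singular value decomposition of $\mathcal{R}(W^{(\ell)})$, padded with zero terms if necessary, gives factors $L^{(\ell,i)}$ and $R^{(\ell,i)}$. We write
\begin{equation}\label{eq:trunc}
\Wh^{(\ell)}=\sum_{i=1}^k L^{(\ell,i)T}\otimes R^{(\ell,i)},\qquad
D^{(\ell)}=W^{(\ell)}-\Wh^{(\ell)},\qquad
\epsilon^{(\ell,k)}=\|D^{(\ell)}\|_F .
\end{equation}
Then $\Wh^{(\ell)}$ is a nearest sum of $k$ Kronecker products to $W^{(\ell)}$ in the Frobenius norm, and $\epsilon^{(\ell,k)}$ is the Euclidean norm of the discarded singular values \cite{VLP,VL}. Our upper bounds do not use this optimality. They hold for any factors, with $\epsilon^{(\ell,k)}$ defined by \eqref{eq:trunc}.

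\section{Kronecker Dual Layer Networks}
A rank-$k$ KDL-NN is a composition $Y_k^\kappa(X;\theta)=(f_L\circ\cdots\circ f_2)(X)$ of layers
\begin{equation}\label{eq:kdl}
f_\ell(A)=\phi_1\Big(\sum_{i=1}^k\Big[W_R^{(\ell,i)}\,\phi_2\big(AW_L^{(\ell,i)}+B_L^{(\ell,i)}\big)+B_R^{(\ell,i)}\Big]\Big),
\end{equation}
with states reshaped between layers if necessary. Here $\theta$ collects all weight and bias matrices. Each $B_R^{(\ell,i)}$ is an arbitrary matrix of the same size as the layer's output, which has as many entries as $\bs{a}^{(\ell)}$. As in \cite[Theorem~4.1 and Lemma~B.2]{HKN}, we take $\phi_2$ to be the identity and $\phi_1=\phi$.

Call $\theta$ \emph{truncated} if $W_L^{(\ell,i)}=L^{(\ell,i)}$ and $W_R^{(\ell,i)}=R^{(\ell,i)}$ for all $\ell$ and $i$. In that case \eqref{eq:kron} turns \eqref{eq:kdl} into
\begin{equation}\label{eq:layer}
\vc f_\ell(A)=\phi\big(\Wh^{(\ell)}\vc(A)+\bs{\beta}^{(\ell)}\big),\qquad
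\bs{\beta}^{(\ell)}=\vc\sum_{i=1}^k\big(R^{(\ell,i)}B_L^{(\ell,i)}+B_R^{(\ell,i)}\big).
\end{equation}
The vector $\bs{\beta}^{(\ell)}$ can be given any value by changing $B_R^{(\ell,1)}$ alone.

\subsection{The error at a given input}
Following \cite{HKN}, put
\[
|\theta^{(\ell)}|_\kappa^2=\sum_{i=1}^k\|W_L^{(\ell,i)}\|_F\|W_R^{(\ell,i)}\|_F,
\qquad f_1(0)=X .
\]
Inequality \eqref{eq:main} below is \cite[Theorem~4.1]{HKN}. We write $\min$ for the minimum value, which is printed there as $\arg\min$, and we rename a summation index that clashes with the rank $k$. The original statement prescribes the weights on the right-hand side but not the biases, so we allow every choice of biases.

\begin{theorem}\label{thm:main}
For every FNN $Y$, every truncated $\theta$ with layers $f_\ell$, and every input $X$,
\begin{equation}\label{eq:main}
\min_{\theta'}\big\|Y(X)-Y_k^\kappa(X;\theta')\big\|_F\le
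\Bd(X;\theta)\coloneqq\sum_{i=2}^L\epsilon^{(i,k)}\Big(\prod_{j=i+1}^L|\theta^{(j)}|_\kappa^2\Big)\sum_{q=1}^{i-1}c_1^{L-q}\|f_q(0)\|_F .
\end{equation}
In fact the minimum is zero, and it is attained at a truncated $\theta'$ with $\Bd(X;\theta')=\Bd(X;\theta)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By the last sentence of the theorem, the inequality survives if the weights are frozen at their prescribed values and the same parameters are required on both sides. The simplified bound of \cite[Corollary~4.1.1]{HKN} is the special case of \eqref{eq:main} with $c_1=1$ and $f_q(0)=0$ for $q\ge2$.

\subsection{One network for all inputs}
The minimizer in Theorem~\ref{thm:main} depends on $X$. If the parameters are fixed first, the bound must also account for the growth of the signal before it reaches a truncated layer. This growth is measured by
\[
\Lambda_{q,i}=\prod_{j=q+1}^{i-1}\|W^{(j)}\|_2 .
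\]

\begin{theorem}\label{thm:uniform}
Let $\theta$ be truncated.

\noindent\textup{(a)} Fix a reference input $X_0$ and take $\bs{\beta}^{(\ell)}=\bs{b}^{(\ell)}+D^{(\ell)}\bs{a}^{(\ell-1)}(\bs{x}_0)$ for all $\ell$. Then for every $X$,
\[
\big\|Y(X)-Y_k^\kappa(X;\theta)\big\|_F\le
c_1^{L-1}\|X-X_0\|_F\sum_{i=2}^L\epsilon^{(i,k)}\Big(\prod_{j=i+1}^L|\theta^{(j)}|_\kappa^2\Big)\Lambda_{1,i}.
\]
\textup{(b)} Take instead $\bs{\beta}^{(\ell)}=\bs{b}^{(\ell)}$ for all $\ell$. Then for every $X$,
\[
\big\|Y(X)-Y_k^\kappa(X;\theta)\big\|_F\le
\sum_{i=2}^L\epsilon^{(i,k)}\Big(\prod_{j=i+1}^L|\theta^{(j)}|_\kappa^2\Big)\sum_{q=1}^{i-1}c_1^{L-q}\Lambda_{q,i}\|f_q(0)\|_F .
\]
\end{theorem}

When every $\Lambda_{q,i}$ is at most $1$, these factors can be dropped.

\begin{corollary}
Suppose that $\|W^{(j)}\|_2\le1$ for $2\le j\le L-1$. Then the network in \textup{(a)} with $X_0=0$ and the network in \textup{(b)} each satisfy $\|Y(X)-Y_k^\kappa(X;\theta)\|_F\le\Bd(X;\theta)$ for all $X$. For the first network, only the terms of $\Bd$ with $q=1$ are needed.
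\end{corollary}

Theorem~\ref{thm:uniform} is proved in Appendix~\ref{app:uniform}. Part (a) supports the conclusion drawn in \cite{HKN}, that a KDL-NN can imitate an FNN whose weights are close to short Kronecker sums. Its bound involves no biases, and the choice $X_0=X$ gives a second proof of \eqref{eq:main}. Part (b) treats the network used in \cite[Appendix~B]{HKN}, where the same estimate is asserted without $\Lambda_{q,i}$. The factor is lost there in the estimate of $e^{(\ell)}$, which treats an entire layer, weights included, as a $c_1$-Lipschitz map.

\section{A Counterexample for Fixed Parameters}
We now show that the order of quantifiers in Theorem~\ref{thm:main} cannot be reversed, even at the price of a constant factor. Fix $k\ge1$ and an integer $t>k$. Let $L=3$ and $\phi(u)=\max(u,0)$, so that $c_1=1$. Give the three states the shapes $(k+1)\times(k+1)$, $1\times1$ and $t^2\times t^2$, and set
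\begin{equation}\label{eq:example}
W^{(2)}=t\,\vc(I_{k+1})^T,\qquad W^{(3)}=\vc(I_{t^2}),\qquad \bs{b}^{(2)}=0,\qquad \bs{b}^{(3)}=0 .
\end{equation}
This FNN computes $Y(X)=t\,\phi(\operatorname{tr}X)\,I_{t^2}$. Let $\mathcal{S}$ be the finite set of inputs $\bs{e}_p\bs{e}_p^T$ and $\pm k\,\bs{e}_p\bs{e}_q^T$ with $p\ne q$, where $\bs{e}_1,\dots,\bs{e}_{k+1}$ is the standard basis of $\R^{k+1}$.

\begin{theorem}\label{thm:example}
For the FNN \eqref{eq:example}, let $\theta$ be truncated, and let $\theta'$ be any parameters of a rank-$k$ KDL-NN with these shapes. Put $\rho(X)=\|Y(X)-Y_k^\kappa(X;\theta')\|_F/\Bd(X;\theta)$ for $X\neq0$. Then
\[
\sup_{X\ne0}\rho(X)\ge\frac{t}{k+1}.
\]
If $\theta$ has the biases of the FNN, then also $\max_{X\in\mathcal{S}}\rho(X)\ge t/(3k(k+1))$.
\end{theorem}

The proof is in Appendix~\ref{app:example}. For large $t$, no method of training can therefore meet the bound at all inputs, or, with the FNN biases on the right-hand side, at all points of the data set $\mathcal{S}$.

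For a numerical instance, take $k=1$ and $t=3$, truncate each identity matrix in \eqref{eq:example} to its first diagonal entry, and keep the zero biases. These are the parameters chosen in \cite[Appendix~B]{HKN}. At $X=\bs{e}_2\bs{e}_2^T$ the KDL-NN returns $0$ and the FNN returns $3I_9$. The error is $9$, while $\Bd(X;\theta)=3+\sqrt8<6$. Theorem~\ref{thm:uniform}(b) gives the valid bound $15$.

\section{Conclusions}
The error bound of \cite{HKN} holds as stated, and one adjustment of the output bias proves it. The proof also shows that an error minimized at a single input says nothing about the quality of a Kronecker truncation. For that purpose the parameters must be fixed before the input. The original bound then fails in general, and Theorem~\ref{thm:uniform} can be used in its place. Like the original theorem, these results assume an identity inner activation, and they do not describe the parameters that gradient descent finds.

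\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Run both networks on $X$. Let $\bs{z}=W^{(L)}\bs{a}^{(L-1)}(\bs{x})+\bs{b}^{(L)}$, so that $\vc Y(X)=\phi(\bs{z})$, and let $\ah$ be the vectorized state entering the last layer of the KDL-NN. Obtain $\theta'$ from $\theta$ by changing only $B_R^{(L,1)}$, so that
\[
\bs{\beta}^{(L)}=\bs{z}-\Wh^{(L)}\ah .
\]
This does not affect $\ah$. By \eqref{eq:layer} the new output is $\phi(\bs{z})$, so the error is zero. The bound $\Bd$ is nonnegative, and it is unchanged because it involves only the weights and the values $f_q(0)$ with $q\le L-1$. \qed

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
In both parts $\bs{\beta}^{(\ell)}=\bs{b}^{(\ell)}+D^{(\ell)}\bs{r}^{(\ell-1)}$, where $\bs{r}^{(\ell)}=\bs{a}^{(\ell)}(\bs{x}_0)$ in (a) and $\bs{r}^{(\ell)}=0$ in (b). Let $\bs{a}^{(\ell)}$ and $\ah^{(\ell)}$ be the vectorized states of the FNN and the KDL-NN at $X$, and put $E_\ell=\|\bs{a}^{(\ell)}-\ah^{(\ell)}\|_2$. The arguments of $\phi$ in \eqref{eq:fnn} and \eqref{eq:layer} differ by
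\[
\Wh^{(\ell)}\big(\bs{a}^{(\ell-1)}-\ah^{(\ell-1)}\big)+D^{(\ell)}\big(\bs{a}^{(\ell-1)}-\bs{r}^{(\ell-1)}\big).
\]
By \eqref{eq:kron} and \eqref{eq:trunc}, $\|\Wh^{(\ell)}\|_2\le\|\Wh^{(\ell)}\|_F\le|\theta^{(\ell)}|_\kappa^2$ and $\|D^{(\ell)}\|_2\le\epsilon^{(\ell,k)}$. Hence
\[
E_\ell\le c_1|\theta^{(\ell)}|_\kappa^2\,E_{\ell-1}+c_1\epsilon^{(\ell,k)}\big\|\bs{a}^{(\ell-1)}-\bs{r}^{(\ell-1)}\big\|_2 .
\]
Starting from $E_1=0$, we obtain
\begin{equation}\label{eq:unrolled}
E_L\le\sum_{i=2}^L c_1^{L-i+1}\epsilon^{(i,k)}\Big(\prod_{j=i+1}^L|\theta^{(j)}|_\kappa^2\Big)\big\|\bs{a}^{(i-1)}-\bs{r}^{(i-1)}\big\|_2 .
\end{equation}
Layer $j$ of the FNN is $c_1\|W^{(j)}\|_2$-Lipschitz. In case (a), the last norm in \eqref{eq:unrolled} is therefore at most $c_1^{i-2}\Lambda_{1,i}\|X-X_0\|_F$, which proves (a).

In case (b), layer $j$ of the FNN sends $0$ to $\phi(\bs{b}^{(j)})=\vc f_j(0)$, so
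\[
\|\bs{a}^{(j)}\|_2\le\|f_j(0)\|_F+c_1\|W^{(j)}\|_2\|\bs{a}^{(j-1)}\|_2 .
\]
Since $\|\bs{a}^{(1)}\|_2=\|f_1(0)\|_F$, this gives $\|\bs{a}^{(i-1)}\|_2\le\sum_{q=1}^{i-1}c_1^{i-1-q}\Lambda_{q,i}\|f_q(0)\|_F$. Substituting in \eqref{eq:unrolled} proves (b). \qed

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}
For the given shapes, $\mathcal{R}(W^{(2)})=tI_{k+1}$ and $\mathcal{R}(W^{(3)})=I_{t^2}$. Thus $\epsilon^{(2,k)}=t$, $\epsilon^{(3,k)}=\sqrt{t^2-k}$ and $|\theta^{(3)}|_\kappa^2=k$, and so
\begin{equation}\label{eq:Bexample}
\Bd(X;\theta)=tk\|X\|_F+\sqrt{t^2-k}\,\big(\|X\|_F+|f_2(0)|\big)\le(k+1)t\|X\|_F+t|f_2(0)| .
\end{equation}
Below, $W_L^{(2,i)}$ and $W_R^{(2,i)}$ denote weights of $\theta'$, and $\widehat{Y}(X)=Y_k^\kappa(X;\theta')$.

The $k$ weights $W_L^{(2,i)}$ are column vectors in $\R^{k+1}$, so some unit vector $\bs{w}$ is orthogonal to all of them. For $s>0$ put $X_s=s\,\bs{w}\bs{w}^T$. Then $X_sW_L^{(2,i)}=0$ for all $i$, whence $\widehat{Y}(X_s)=\widehat{Y}(0)$. On the other hand, $\|X_s\|_F=s$ and $\|Y(X_s)\|_F=t^2s$. By \eqref{eq:Bexample}, $\liminf_{s\to\infty}\rho(X_s)\ge t/(k+1)$. This is the first claim.

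For the second claim, let $M=\sum_{i=1}^k W_R^{(2,i)T}W_L^{(2,i)T}$. By \eqref{eq:kdl}, every entry of $\widehat{Y}(X)$ has the form $\phi(u\,\phi(\lambda+v)+v')$, where $\lambda=\sum_{p,q}M_{pq}X_{pq}$ and $u,v,v'$ are constants. Each entry is thus a nonnegative monotone function of $\lambda$.

The matrix $M$ has order $k+1$ and rank at most $k$, so it has a nonzero null vector. If $p$ indexes an entry of largest modulus of that vector, then $|M_{pp}|\le\sum_{q\ne p}|M_{pq}|$. Hence $|M_{pp}|\le k|M_{pq}|$ for some $q\ne p$. Put $U=\bs{e}_p\bs{e}_p^T$ and $V=k\,\bs{e}_p\bs{e}_q^T$. The value of $\lambda$ at $U$ lies between its values at $V$ and $-V$, so $0\le\widehat{Y}(U)\le\widehat{Y}(V)+\widehat{Y}(-V)$ entrywise. Consequently
\[
t^2=\|Y(U)\|_F\le\|Y(U)-\widehat{Y}(U)\|_F+\|\widehat{Y}(V)\|_F+\|\widehat{Y}(-V)\|_F .
\]
Since $Y(\pm V)=0$, the three terms on the right are the errors at three points of $\mathcal{S}$, and one of them is at least $t^2/3$. With the FNN biases we have $f_2(0)=0$, so \eqref{eq:Bexample} gives $\Bd(X;\theta)\le k(k+1)t$ on $\mathcal{S}$. The second claim follows. \qed

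\end{document}
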